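# RELATIONS=LINES: The exact limit of noise reduction in word embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Word analogies can be solved from a PMI matrix whose entries carry large errors. Arora et al. (2016) explain this by a noise reduction theorem: for $n$ isotropic word vectors in $d$ dimensions, dimension reduction shrinks the relative error by a factor $\sqrt{d/n}$.

This paper determines how far such purification can go. With Gaussian word vectors, independent Gaussian errors of variance $\sigma^2$, and $\log n\ll d\ll n$, solving an analogy has a sharp threshold at
$$\sigma^2=\frac{n}{d^2}+\frac1{4\log n}.$$
Below it a polynomial-time solver succeeds, and above it every solver fails. We also find the thresholds of the usual linear query, with and without dimension reduction. Dimension reduction is optimal when $d\ll\sqrt{n\log n}$. It is harmful when $\sqrt{n\log n}\ll d\ll n^{2/3}$, although the noise reduction bound still holds there. For Poisson co-occurrence counts with $d\le\sqrt n$, every solver needs $\Omega(nd^2)$ word pairs.

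The main tool is a Gaussian description of a few rows of a spiked Wigner matrix of growing rank, valid at every signal strength below the spectral threshold.

## 1 Introduction

Word embeddings answer the question "*man*:*woman*::*king*:??" by looking for the word nearest to $v_{king}-v_{man}+v_{woman}$ (Mikolov et al., 2013). Arora et al. (2016) call the underlying phenomenon RELATIONS=LINES. Their generative model gives the pointwise mutual information (PMI) of two words as
$$\mathrm{PMI}(w,w')\approx\langle v_w,v_{w'}\rangle/d. \tag{1.1}$$
The error in (1.1) is substantial, and their Theorem 4.1 explains why analogies survive it. Let $V$ be the $n\times d$ matrix of word vectors. If the error is random-like with respect to $V$, then applying the pseudo-inverse $V^\dagger$ reduces its relative size by $\sqrt{d/n}$. This is also offered as the reason why low-dimensional embeddings beat high-dimensional ones.

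But $V$ is latent. A solver must obtain it from the same noisy matrix that it wants to purify. So the theorem leaves two questions open. How much noise can be tolerated? And is dimension reduction the best way to remove it?

We answer both for independent Gaussian errors. The largest tolerable variances are as follows.

| Solver | Sharp threshold for $\sigma^2$ | Result |
|---|---|---|
| Best possible | $n/d^2+1/(4\log n)$ | Theorem 2.2 |
| Linear query on rank-$d$ embeddings, $d\ll n^{2/3}$ | $n/d^2$ | Theorem 4.1(a) |
| Linear query on the rows of the PMI matrix | $d^{-1}\sqrt{n/(6\log n)}$ | Theorem 4.1(b) |

Section 2 gives the model, the optimal threshold, and a lower bound for co-occurrence counts. Section 3 describes the optimal solver. Section 4 treats the linear query and returns to the noise reduction theorem. Complete proofs are in the appendix.

### 1.1 Related work

Gittens et al. (2017), Allen and Hospedales (2019) and Ethayarajh et al. (2019) give conditions on word statistics under which analogies form parallelograms. Levy and Goldberg (2014) found empirically that explicit high-dimensional vectors also solve analogies. Yin and Shen (2018) model the PMI matrix as signal plus independent noise in order to choose the dimension. The closest work on analogies is by Korchinski et al. (2025). They add independent noise to the PMI matrix of an attribute model, and argue that analogies persist when its spectral norm is negligible. These works give no lower bound against arbitrary solvers.

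Our matrix is a spiked Wigner matrix, and $\sigma^2=n/d^2$ is its spectral transition (Baik et al., 2005; Benaych-Georges and Nadakuditi, 2011). Huang (2018) treats every rank $d=o(n)$. The positive half of Theorem 4.1(a) is an entrywise application of this known phenomenon.

Husson and Ko (2022) and Pourkamali et al. (2023) study the leading-order mutual information at sublinear rank. On the noisy side of the transition, only a vanishing fraction of the signal can be recovered. That does not decide our question: Theorem 2.2 shows that analogies are sometimes solvable there.

The closest work on individual inner products concerns random geometric graphs. Mao et al. (2026) bound posterior overlaps for smooth kernels. They show that, in high enough dimension, the whole graph reveals little more about an inner product than the corresponding edge does; see also Du et al. (2026). In our Gaussian model we find the exact gain from the rest of the matrix at every subcritical signal strength, with enough precision to select one word among $n$.

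### 1.2 Benefits of a lower bound for all solvers

Any method of computing embeddings from the matrix, followed by any query, is a solver. So when $d\ll\sqrt{n\log n}$, no reweighting, nonlinear objective or choice of embedding dimension has a better threshold than a truncated eigendecomposition. For larger $d$ there is room for improvement, and the proof of the lower bound identifies the solver that achieves it.

## 2 The model and its threshold

**Model details.** Throughout, $n\to\infty$, $d/\log n\to\infty$ and $d/n\to0$. Logarithms are natural, and "w.h.p." means with probability tending to one.

Three words $a,b,c$ form the question. The other $n-3$ words are *candidates*, and the answer $x_*$ is a uniformly random candidate. For independent $g_1,g_2,h_1,h_2\sim\mathcal N(0,I_d)$, put
$$(v_a,v_b,v_c,v_{x_*})=\tfrac1{\sqrt2}\,(g_1+h_1,\ g_1+h_2,\ g_2+h_1,\ g_2+h_2).$$
All other word vectors are independent $\mathcal N(0,I_d)$. Thus $v_a-v_b=v_c-v_{x_*}$ exactly, and each vector follows the prior of Arora et al. with scale one. The expected Gram matrix of the four vectors is $d\Gamma$, where
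$$\Gamma=\begin{pmatrix}\Gamma_3&\gamma\\ \gamma^\top&1\end{pmatrix},\qquad
\Gamma_3=\begin{pmatrix}1&\frac12&\frac12\\ \frac12&1&0\\ \frac12&0&1\end{pmatrix},\qquad
\gamma=\begin{pmatrix}0\\ \frac12\\ \frac12\end{pmatrix}.$$

A solver knows the parameters and the question, and it observes
$$M=VV^\top/d+\sigma W. \tag{2.1}$$
Here $W$ is an independent GOE matrix: it is symmetric, with independent $\mathcal N(0,1)$ entries above the diagonal and $\mathcal N(0,2)$ entries on it. The solver *succeeds* if it outputs $x_*$ with probability $1-o(1)$. It *fails* if it outputs $x_*$ with probability $o(1)$.

It is convenient to rescale:
$$Y=M/\sigma=\beta VV^\top+W,\qquad \beta=\frac1{\sigma d},\qquad \theta=\beta\sqrt n,\qquad \alpha=\beta^2d=\frac\beta\sigma .$$
The spectral transition is at $\theta=1$. Split $Y$ into three parts:

- the block $Y'$ on the candidates;
- the columns $a,b,c$ restricted to the candidates, stacked into a vector $Z=(Z_a,Z_b,Z_c)$;
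- the $3\times3$ block $D$ on the question.

The candidates' vectors are i.i.d. whatever $x_*$ is. So $Y'$ is independent of $x_*$, and its law is orthogonally invariant. Define
$$R=\big((1+\theta^2)I-\beta Y'\big)^{-1}.$$
For $\theta<1$ and small $\eta>0$, call $Y'$ *regular* if $\|Y'\|\le(2+\eta)\sqrt n$ and, for all candidates $x,x'$,
$$|R_{xx}-1|\le\eta,\qquad \Big|(R^2)_{xx'}-\frac{\mathbf 1_{x=x'}}{1-\theta^2}\Big|\le\eta .$$

Let $P$ be the law of $(x_*,Y)$. We compare it with a law $Q$ under which $(x_*,Y')$ has the same distribution. Under $Q$, given $x_*=x$ and a regular $Y'$, the parts $Z$ and $D$ are independent, with
$$Z\sim\mathcal N(\mu_x,\Sigma),\qquad \mu_x=\sigma^{-1}\gamma\otimes Re_x,\qquad \Sigma=I+\alpha\,\Gamma_3\otimes R, \tag{2.2}$$
and $D\sim\sigma^{-1}\Gamma_3+\mathrm{GOE}$. For irregular $Y'$, define $Q$ arbitrarily. In (2.2) the answer only shifts the mean of a Gaussian vector.

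**Lemma 2.1 (Gaussian reduction).** *Suppose $\theta\le\theta_0$ for a constant $\theta_0<1$, and $\sigma^{-2}=O(\log n)$. If $\eta\to0$ slowly enough, then $Y'$ is regular w.h.p. Moreover, for any constant $c_0>0$ and any events $E$ determined by $(x_*,Y)$,*
$$Q(E\text{ and }Y'\text{ is regular})\le n^{-c_0}\quad\Longrightarrow\quad P(E)\to0 .$$

The lemma transfers both success and failure from $Q$ to $P$, and this gives the main theorem.

**Theorem 2.2.** *Fix $\delta\in(0,1)$ and let*
$$\sigma_*^2=\frac n{d^2}+\frac1{4\log n}.$$
*If $\sigma^2\ge(1+\delta)\sigma_*^2$, every solver fails. If $\sigma^2\le(1-\delta)\sigma_*^2$, a polynomial-time solver succeeds.*

**Remark 1.** The shift in (2.2) has squared length asymptotic to
$$\Delta^2=\frac1{2\sigma^2(1-\theta^2)}=\frac1{2(\sigma^2-n/d^2)}. \tag{2.3}$$
The two entries $M_{bx}$ and $M_{cx}$ alone would give $1/(2\sigma^2)$. So the rest of the matrix has the effect of subtracting $n/d^2$ from the noise variance.

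**Remark 2.** The threshold is far above $1/d$, the variance of a typical noiseless entry. It therefore concerns very noisy entries, such as those estimated from few co-occurrences.

### 2.1 Proof sketches

**Proof sketch of Theorem 2.2.** Under $Q$ the solver must identify one of about $n$ nearly orthogonal shifts of length $\Delta$. This is possible when $\Delta^2$ exceeds $2\log n$, and impossible when it falls short. By (2.3), equality occurs at $\sigma^2=\sigma_*^2$.

**Proof sketch of Lemma 2.1.** Remove the four special words, and consider the posterior of the other vectors. It is a Gaussian density times a quartic penalty on the singular values. For $\theta<1$ the Gaussian part is uniformly log-concave. The penalty becomes convex after a change on a set of small probability.

The four removed rows are linear images of these vectors, plus noise. The Brascamp–Lieb inequality bounds the covariance of those images, and the bound is nearly attained because $V^\top V\approx nI$. Lemma A.1 turns this near-equality into closeness to a Gaussian, with relative entropy $o(\log n)$. That is enough to transfer events of polynomially small probability.

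### 2.2 Replacing Gaussian noise by counts

The same barrier appears when the only noise comes from sampling. Fix $\tau>0$ and let $v_w=\tau\sqrt d\,u_w$ for unit vectors $u_w$. The four special unit vectors are a uniformly rotated configuration with Gram matrix $\Gamma$, and the others are independent and uniform.

The co-occurrence formula of Arora et al., $p(w,w')\propto\exp(\|v_w+v_{w'}\|^2/2d)$, is then proportional to $k(\langle u_w,u_{w'}\rangle)$. Here $k(t)\propto e^{\tau^2t}$ is normalized to have mean one on independent uniform vectors. The solver observes conditionally independent counts
$$X_{ww'}\sim\mathrm{Poisson}\big(\lambda\,k(\langle u_w,u_{w'}\rangle)\big),\qquad w<w'.$$
This is the Poisson form of the multinomial model behind their training objective, with about $L=\lambda\binom n2$ word pairs.

**Theorem 2.3.** *For every $\tau>0$ there is $c_\tau>0$ such that, if $d\le\sqrt n$ and $L\le c_\tau nd^2$, every solver outputs $x_*$ with probability $O(1/\log n)$.*

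The ratio $X_{ww'}/\lambda$ has variance about $1/\lambda$, so the Gaussian threshold $n/d^2$ corresponds to $L\approx nd^2/2$. For counts we prove only the lower bound, without its sharp constant.

## 3 The optimal solver and its relationship to other methods

When the term $n/d^2$ dominates $\sigma_*^2$, the usual low-dimensional query is optimal. Otherwise (2.2) suggests the rule
$$\hat x=\arg\max_x\ \big(R\,(Z_b+Z_c)\big)_x, \tag{3.1}$$
which requires solving one linear system.

**Connection to explicit vectors.** For small $\theta$, we have $R\approx I+\beta Y'$. The first term scores $x$ by its own co-occurrence with $b$ and $c$. The second scores it by the contexts it shares with them, as explicit high-dimensional vectors do. Higher-order terms use longer chains of contexts.

**Connection to dimension reduction.** Truncation keeps the top $d$ eigenvectors. For $\theta<1$ the information about $x_*$ is spread over the whole spectrum, and $R$ weights all eigenvectors comparably.

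**Connection to spin glasses.** The matrix $R^{-1}$ is familiar as the Hessian at the origin of the free energy of Thouless et al. (1977). Its sparse analogue is the Bethe Hessian used for clustering by Saade et al. (2014).

## 4 The limits of RELATIONS=LINES

Given embeddings $\hat v_w$, the *linear query* normalizes them and minimizes $\|\hat v_a-\hat v_b-\hat v_c+\hat v_x\|$ over candidates. Equivalently, it maximizes
$$\mathrm{score}(x)=\cos(\hat v_b,\hat v_x)+\cos(\hat v_c,\hat v_x)-\cos(\hat v_a,\hat v_x).$$
The *high-dimensional* embeddings are the rows of $M$. The *low-dimensional* embeddings have as Gram matrix the best positive semidefinite rank-$d$ approximation of $M$. They minimize the PMI objective of Arora et al. with equal weights.

**Theorem 4.1.** *Fix $\delta\in(0,1)$, and let $\sigma_{\rm low}^2=n/d^2$ and $\sigma_{\rm high}^2=d^{-1}\sqrt{n/(6\log n)}$.*

*(a) The low-dimensional query succeeds if $\sigma^2\le(1-\delta)\sigma^2_{\rm low}$. It fails if $\sigma^2\ge(1+\delta)\sigma^2_{\rm low}$ and $d=o(n^{2/3})$.*

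*(b) The high-dimensional query succeeds if $\sigma^2\le(1-\delta)\sigma^2_{\rm high}$. It fails if $\sigma^2\ge(1+\delta)\sigma^2_{\rm high}$.*

The two thresholds cross at $d=\sqrt{6n\log n}$. For example, at $d=n^{0.6}$ and $\sigma^2=n^{-0.15}$, the raw rows solve the analogy and the rank-$d$ embeddings do not, even though $d$ is the true rank. The raw rows are never optimal, since $\sigma_*^2\ge\sqrt6\,\sigma^2_{\rm high}$ by the AM–GM inequality.

As an illustration of these asymptotic formulas, take $d=300$ and the vocabulary size $n=68{,}430$ of Arora et al. Then $\sigma_{\rm high}^2\approx0.11$, $\sigma_{\rm low}^2\approx0.76$ and $\sigma_*^2\approx0.78$. This agrees with their preference for low dimension.

**Comparison with the noise reduction theorem.** We have $dMe_w=Vv_w+d\sigma We_w$, with relative error about $\sigma\sqrt d$. The purified vector $\bar v_w=dV^\dagger Me_w$ has relative error about $1/\theta=\sigma\sqrt d\cdot\sqrt{d/n}$. So the promised reduction takes place at every noise level, and nothing happens to it at $\theta=1$.

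**Proposition 4.2.** *For every constant $\theta>0$, the linear query on the vectors $\bar v_w$ succeeds.*

*Proof.* Let $U=V(V^\top V)^{-1/2}$. Then $\bar v_w=v_w+\theta^{-1}(V^\top V/n)^{-1/2}U^\top We_w$, and $V^\top V/n=I+o(1)$ w.h.p. Given $V$, any two of the vectors $U^\top We_w$ are jointly Gaussian with covariance $I+O(d/n)$. Since $d\gg\log n$, a union bound gives, uniformly in $w,w'$,
$$\langle\bar v_w,\bar v_{w'}\rangle/d=\langle v_w,v_{w'}\rangle/d+\theta^{-2}\mathbf 1_{w=w'}+o(1).$$
Hence $\mathrm{score}(x)=(1+\theta^{-2})^{-1}\mathbf 1_{x=x_*}+o(1)$. ∎

Take $d\le\sqrt n$ and $\sigma^2=2n/d^2$. Purification with the latent $V$ solves the analogy, while Theorem 2.2 shows that nothing computed from $M$ can take its place.

## 5 Conclusions

For isotropic word vectors and independent Gaussian errors, the noise an analogy can survive is $n/d^2+1/(4\log n)$. Dimension reduction attains the first term. It is thus optimal for $d\ll\sqrt{n\log n}$, but the condition $d\ll n$ does not ensure that it helps.

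The model has a flat signal spectrum and a single planted analogy. Unequal spectra, Zipfian frequencies, the sharp constant for counts, and the threshold of the low-dimensional query for $d\gtrsim n^{2/3}$ are not treated here.

## A Proof of Theorem 2.2

We first derive the theorem from Lemma 2.1 and the positive half of Theorem 4.1(a). Neither of their proofs uses the theorem. A solver can add GOE noise to its input, so increasing $\sigma$ can only make the problem harder.

*Failure.* We may take $\sigma^2=(1+\delta)\sigma_*^2$ and a deterministic solver $\hat x$. Then $\theta^2\le1/(1+\delta)$, Lemma 2.1 applies, and $\Delta^2\le2\log n/(1+\delta)$.

Fix a regular $Y'$. Let $Q_x$ be the law of $(Z,D)$ under $Q$ given $x_*=x$, and let $Q_0$ be the same law with $\mu_x$ replaced by zero. Under $Q_x$, the variable $\log(dQ_x/dQ_0)$ is $\mathcal N(s^2/2,s^2)$, where
$$s^2=\mu_x^\top\Sigma^{-1}\mu_x\le\|\mu_x\|^2=(1+o(1))\Delta^2 .$$
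It exceeds $(1-\delta/3)\log n$ with probability $n^{-\Omega(1)}$. Therefore
$$\frac1{n-3}\sum_xQ_x(\hat x=x)\le n^{-\Omega(1)}+\frac{n^{1-\delta/3}}{n-3}\sum_xQ_0(\hat x=x)=n^{-\Omega(1)} .$$
Apply Lemma 2.1 to $E=\{\hat x=x_*\}$.

*Success.* If $1/(4\log n)\le\delta n/d^2$, then $\sigma^2\le(1-\delta^2)n/d^2$ and the low-dimensional query succeeds. Otherwise add noise until
$$\sigma^2=\frac n{d^2}+\frac{1-\delta}{4\log n}.$$
Then $\theta^{-2}\ge1+\delta(1-\delta)$, Lemma 2.1 applies, and $\Delta^2=2\log n/(1-\delta)$.

Under $Q$, given $x_*$ and a regular $Y'$, the scores in (3.1) are Gaussian. Their means are $\sigma^{-1}(R^2)_{xx_*}$ and, since $\alpha\to0$, their variances are $(2+o(1))/(1-\theta^2)$. After a common rescaling, the variances are $1+o(1)$ and the means are $\Delta(\mathbf 1_{x=x_*}+o(1))$. A union bound shows that (3.1) errs with probability $n^{-\Omega(1)}$. Apply Lemma 2.1 to $E=\{\hat x\ne x_*\}$. ∎

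### A.1 Standard facts and a helper lemma

From here on, estimates of random quantities hold w.h.p. and uniformly over words. Matrix error terms are in operator norm unless marked otherwise. See Vershynin (2018) for the concentration inequalities.

**(F1)** We have $V^\top V/n=I+o(1)$, and each $\langle v_w,v_{w'}\rangle/d$ is within $o(1)$ of its mean given $x_*$. In particular, for candidates $x$,
$$\langle v_b+v_c-v_a,v_x\rangle/d=\mathbf 1_{x=x_*}+o(1).$$

**(F2)** The matrix $\bar W=W/\sqrt n$ has norm $2+o(1)$, and its spectral distribution tends to the semicircle law $\rho$. For $0\le t<1$,
$$\int\frac{\rho(ds)}{1+t^2-ts}=1,\qquad\int\frac{\rho(ds)}{(1+t^2-ts)^2}=\frac1{1-t^2}.$$

**(F3)** Let $A$ be a symmetric operator with orthogonally invariant law, on a space of dimension $p\in[n/2,n]$. For any $n^2$ fixed pairs $z,z'$ of vectors of length at most one, and any fixed $U$ with $d$ orthonormal columns,
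$$z^\top Az'=\langle z,z'\rangle\frac{\operatorname{tr}A}p+O\Big(\frac{\|A\|_F\sqrt{\log n}+\|A\|\log n}n\Big),$$
$$U^\top AU=\frac{\operatorname{tr}A}p\,I+O\Big(\frac{\|A\|_F\sqrt d+\|A\|d}n\Big).$$
Both follow from the Hanson–Wright inequality for a uniform unit vector. The first uses polarization, and the second uses a net of size $9^d$.

**(F4)** (Brascamp and Lieb, 1976.) Let $\xi$ have density proportional to $\exp(-\frac12\xi^\top K^{-1}\xi-\psi(\xi))$, with $K\succ0$ and $\psi$ convex. Then $\operatorname{Var}f(\xi)\le\mathbb E[\nabla f^\top K\nabla f]$.

We also write
$$H=Y/\sqrt n=\bar W+U\Theta U^\top,\qquad U=V(V^\top V)^{-1/2},\qquad\Theta=\theta V^\top V/n=\theta(I+o(1)).$$

**Lemma A.1.** *Let $\xi$ be as in (F4), with $\psi$ even. Let $S=A\xi$, and suppose $AKA^\top\preceq C\preceq I$. Let $y=S+g$, with $g$ an independent standard Gaussian vector. Then*
$$\mathrm{KL}\big(\mathrm{law}(y)\,\|\,\mathcal N(0,I+C)\big)\le2\|C\|\big(\operatorname{tr}C-\mathbb E\|S\|^2+2\operatorname{tr}C^2\big).$$

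*Proof.* Put $m(y)=\mathbb E[S\mid y]$, $J(y)=\operatorname{Cov}(S\mid y)$ and $B=I-(I+C)^{-1}$. The log-density of $y$ has gradient $m(y)-y$, and $m$ has Jacobian $J$. The log-density of $\mathcal N(0,I+C)$ has gradient $By-y$.

Apply (F4) to $\xi$ given $y$, and then the Woodbury identity:
$$0\preceq J\preceq A(K^{-1}+A^\top A)^{-1}A^\top=I-(I+AKA^\top)^{-1}\preceq B\preceq C .$$
Applying (F4) to the pair $(\xi,g)$ gives $\operatorname{Var}f(y)\le2\,\mathbb E\|\nabla f\|^2$. Both $m(y)$ and $By$ have mean zero. The Gaussian log-Sobolev inequality, followed by this variance bound in each coordinate, gives
$$\mathrm{KL}\le\tfrac12\|I+C\|\,\mathbb E\|m(y)-By\|^2\le2\,\mathbb E\|B-J\|_F^2\le2\|C\|\,\mathbb E\operatorname{tr}(B-J).$$
Finally $\operatorname{tr}B\le\operatorname{tr}C$ and $\mathbb E\operatorname{tr}J=\mathbb E\|S\|^2-\mathbb E\|m\|^2$. The variance bound also gives $\mathbb E\|m\|^2\le2\,\mathbb E\|J\|_F^2\le2\operatorname{tr}C^2$. ∎

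### A.2 Proof of Lemma 2.1

The hypotheses give
$$\alpha^2n=\theta^2/\sigma^2=O(\log n), \tag{A.1}$$
so $\alpha\to0$.

**Regularity.** Fix $t\in(0,1)$ and let $z=t+1/t$. By (F2) and (F3), $U^\top(z-\bar W)^{-1}U=tI+o(1)$. Since $\|\Theta\|\le\theta_0+o(1)$, this implies $z-H\succ0$. As $t$ is arbitrary and $H\succeq\bar W$, we get $\|H\|\le2+o(1)$.

The same bound holds for principal submatrices. Adding a matrix of rank $d=o(n)$ and deleting at most four rows and columns preserves the semicircle limit. So (F2) and (F3), applied to $R$ and $R^2$, show that $Y'$ is regular w.h.p.

**Step 1: a log-concave posterior.** Fix $x_*=x$. Let $V_0$ and $Y_0$ be the parts of $V$ and $Y$ outside $\{a,b,c,x\}$, and put $R_0=((1+\theta^2)I-\beta Y_0)^{-1}$. Let $s_1,\dots,s_d$ be the singular values of $V_0$, and put $r=(1-2\eta)n$.

Expanding the likelihood $\exp(-\frac14\|Y_0-\beta V_0V_0^\top\|_F^2)$ shows that the posterior of $V_0$ given $Y_0$ is
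$$\pi(V_0)\propto\exp\Big(-\frac12\operatorname{tr}V_0^\top K^{-1}V_0-\frac{\beta^2}4\sum_i(s_i^2-r)^2\Big),\qquad K^{-1}=R_0^{-1}-2\eta\theta^2I .$$
Let $u=\min_is_i$, $u_1=\sqrt r$ and $u_2=\sqrt{(1-\eta)n}$. Call $Y_0$ *good* if
$$\|Y_0\|\le(2+\eta)\sqrt n,\qquad\operatorname{tr}R_0\le(1+\eta)n,\qquad\pi(u<u_2)\le\eta .$$
The first two conditions hold w.h.p., as above. So does the third, by Markov's inequality: for $\eta\gg\sqrt{d/n}$, the prior probability of $u<u_2$ is $e^{-\Omega(\eta^2n)}$.

For good $Y_0$ we have $R_0^{-1}\succeq((1-\theta_0)^2-\eta)I$. Hence $\|R_0\|=O(1)$ and $0\prec K\preceq(1+O(\eta))R_0$.

Define $\tilde\pi$ by replacing $(s_i^2-r)^2$ with $\max(s_i^2-r,0)^2$. The sum of an even convex function over the singular values is a convex function of the matrix (Lewis, 1995). So $\tilde\pi$ has the form in (F4), with matrix $I_d\otimes K$ and an even $\psi$.

The laws $\pi$ and $\tilde\pi$ agree after conditioning on $u\ge u_1$. In particular,
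$$\tilde\pi(u_1\le u<u_2)\le2\eta\,\tilde\pi(u\ge u_2).$$
Apply (F4) to the 1-Lipschitz function $f=\min(\max(u,u_1),u_2)$:
$$(u_2-u_1)^2\,\tilde\pi(u<u_1)\,\tilde\pi(u\ge u_2)\le\operatorname{Var}_{\tilde\pi}f\le\|K\|\,\tilde\pi(u_1\le u<u_2).$$
Since $u_2-u_1\to\infty$, the last two displays give $\tilde\pi(u<u_1)=O(\eta)$. Therefore
$$\mathrm{TV}(\pi,\tilde\pi)=O(\eta),\qquad\mathbb E_{\tilde\pi}[V_0^\top V_0]\succeq(1-O(\eta))\,nI. \tag{A.2}$$

**Step 2: the four rows.** Let $T$ be the $d\times4$ matrix with columns $v_a,v_b,v_c,v_x$. It is independent of $(V_0,Y_0)$. Call it *good* if $(1-\eta)d\Gamma\preceq T^\top T\preceq(1+\eta)d\Gamma$, which holds w.h.p. The entries of $Y$ outside $Y_0$ consist of the vector
$$y=(y_a,y_b,y_c,y_x)=S+g,\qquad S=\operatorname{vec}(\beta V_0T),$$
and the corner $\beta T^\top T+\mathrm{GOE}$.

Obtain $\tilde P$ from $P$ by conditioning $Y_0$ and $T$ to be good, and drawing $V_0$ from $\tilde\pi$ before generating these entries. By (A.2), $\mathrm{TV}(P,\tilde P)\to0$.

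Choose $\alpha'=(1+O(\eta))\alpha$ so that $C=\alpha'\,\Gamma\otimes R_0$ dominates $\beta^2(T^\top T)\otimes K$ for all good $T$ and $Y_0$. Under $\tilde P$, given $T$ and $Y_0$,
$$\|C\|=O(\alpha),\qquad\operatorname{tr}C\le(4+O(\eta))\alpha n,\qquad\mathbb E\|S\|^2\ge(4-O(\eta))\alpha n ,$$
where the last bound uses (A.2). Lemma A.1 and (A.1) bound the relative entropy of $y$ with respect to $\mathcal N(0,I+C)$ by
$$O\big((\eta+\alpha)\alpha^2n\big)=o(\log n).$$
The relative entropy of the corner with respect to $\sigma^{-1}\Gamma+\mathrm{GOE}$ is
$$\tfrac14\|\beta T^\top T-\sigma^{-1}\Gamma\|_F^2=O(\eta^2/\sigma^2)=o(\log n).$$

Let $Q'$ be the product of these two Gaussian laws. It does not depend on $T$, so by convexity the bound $o(\log n)$ survives averaging over $T$. Now $Y'$ consists of $Y_0$, $y_x$ and $Y_{xx}$, and the remaining entries are $(Z,D)$. The chain rule gives
$$\mathbb E_{\tilde P}\,\mathrm{KL}\big(\tilde P(Z,D\mid x_*,Y')\,\|\,Q'(Z,D\mid x_*,Y')\big)=o(\log n). \tag{A.3}$$

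**Step 3: from $Q'$ to $Q$.** Suppose $Y_0$ is good and $Y'$ is regular. Pad $R_0$ and $y_x$ with zeros at coordinate $x$. Under $Q'$, given $Y'$, the block $D$ has the same law as under $Q$. The vector $Z$ is an independent Gaussian, with mean and covariance
$$\mu'=\gamma\otimes\big(\sigma^{-1}e_x+\alpha'R_0(I+\alpha'R_0)^{-1}y_x\big),$$
$$\Sigma'=I+\alpha'\,\Gamma_3\otimes R_0-\alpha'^2\,\gamma\gamma^\top\otimes R_0^2(I+\alpha'R_0)^{-1}.$$
By the Schur complement formula, $Re_x=R_{xx}(e_x+\beta R_0y_x)$, and $R-R_0$ has rank one and norm $O(1)$. Also $R_{xx}=1+o(1)$, $\beta\|y_x\|\le\beta\|Y'\|=O(1)$ and $\alpha=\beta/\sigma$. It follows that
$$\|\mu'-\mu_x\|=o(1/\sigma),\qquad\|\Sigma'-\Sigma\|_F=O\big(\alpha+(\eta+\alpha)\alpha\sqrt n\big).$$
Both are $o(\sqrt{\log n})$.

The two covariances are $I+o(1)$. So the likelihood ratio of the two Gaussians has second moment
$$\exp O\big(\|\mu'-\mu_x\|^2+\|\Sigma'-\Sigma\|_F^2\big)=n^{o(1)}.$$
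By Cauchy–Schwarz,
$$Q'(E\mid x,Y')\le n^{o(1)}\,Q(E\mid x,Y')^{1/2}. \tag{A.4}$$

**Step 4: conclusion.** Since $Y'$ is regular w.h.p., we may assume that $E$ implies regularity. Let $\mathcal B$ be the set of $(x,Y')$ with $Q(E\mid x,Y')>n^{-c_0/2}$. Then $P(\mathcal B)=Q(\mathcal B)\le n^{-c_0/2}$. Outside $\mathcal B$, (A.4) gives $Q'(E\mid x,Y')\le n^{-c_0/5}$.

Any two laws satisfy
$$\nu(E)\le\frac{\mathrm{KL}(\nu\|\nu')+\log2}{\log(1/\nu'(E))}.$$
With (A.3), this gives $\tilde P(E\setminus\mathcal B)\to0$. Hence
$$P(E)\le P(\mathcal B)+\mathrm{TV}(P,\tilde P)+\tilde P(E\setminus\mathcal B)\to0 .\qquad∎$$

## B Proof of Theorem 4.1

### B.1 Low-dimensional embeddings

Condition on $x_*$ and on a $V$ satisfying (F1). Let $\Phi$ hold the top $d$ eigenvectors of $H$, and let $\Lambda$ be the diagonal matrix of their eigenvalues, which are positive w.h.p. The Gram matrix of the embeddings is proportional to $F=\Phi\Lambda\Phi^\top/\|\Lambda\|$.

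Write $e_w=p_w+q_w$ with $p_w=UU^\top e_w$. By (F1),
$$\langle p_w,p_{w'}\rangle=\frac dn\Big(\frac{\langle v_w,v_{w'}\rangle}d+o(1)\Big).$$
The law of $F$ is invariant under orthogonal maps that fix the columns of $U$. So (F3) applies to the compression $F^\perp$ of $F$ to their orthogonal complement. The component of $Fp_w$ in that complement has a uniform direction, which gives
$$|q_{w'}^\top Fp_w|=O\big(\|Fp_w\|\sqrt{\log n/n}\big). \tag{B.1}$$

**Success.** Here $t=1/\theta\le\sqrt{1-\delta}$. Put $\Xi=(1+t^2-t\bar W)^{-1}U$. By (F2) and (F3),
$$U^\top\Xi=I+o(1),\qquad\Xi^\top\Xi=(1-t^2)^{-1}I+o(1).$$
Consequently
$$(tH-1-t^2)\,\Xi=-U+U(t\Theta)U^\top\Xi=o(1).$$
By interlacing, all but the top $d$ eigenvalues of $tH$ are at most $2t+o(1)$, which is bounded away from $1+t^2$. Thus $(I-\Phi\Phi^\top)\Xi=o(1)$, and the square matrix $\sqrt{1-t^2}\,\Phi^\top\Xi$ is orthogonal up to $o(1)$.

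It follows that $t\Lambda=(1+t^2)I+o(1)$ and $F=(1-t^2)\Xi\Xi^\top+o(1)$. Hence
$$U^\top FU=(1-t^2)I+o(1),\qquad\operatorname{tr}F^\perp=(t^2+o(1))d .$$
Expand $F_{ww'}=(p_w+q_w)^\top F(p_{w'}+q_{w'})$. Using (B.1), and (F3) with $\|F^\perp\|_F\le\sqrt d$, we obtain
$$\frac ndF_{ww'}=(1-t^2)\frac{\langle v_w,v_{w'}\rangle}d+t^2\mathbf 1_{w=w'}+o(1).$$
By (F1), $\mathrm{score}(x)=(1-t^2)\mathbf 1_{x=x_*}+o(1)$, and the query succeeds.

**Failure.** If $d\le\sqrt n$, then $\sigma_*^2=(1+o(1))n/d^2$ and Theorem 2.2 applies. So assume $\sqrt n\le d=o(n^{2/3})$ and $\theta^2\le1/(1+\delta)$. We first show that
$$\|\Phi^\top U\|^2=O(d/n). \tag{B.2}$$

Let $\varepsilon=(d/n)^{2/3}\ge n^{-1/3}$, $z=2+\varepsilon$ and $G=(z-\bar W)^{-1}$. The rigidity theorem of Erdős et al. (2012) implies that w.h.p., for every $j$, the $j$-th largest eigenvalue $\lambda_j(\bar W)$ is within $n^{-1/2}=o(\varepsilon)$ of the point $\ell_j$ defined by $\rho([\ell_j,2])=j/n$. Comparing sums with integrals gives $G\succ0$ and
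$$\|G\|=O(\varepsilon^{-1}),\qquad\frac{\operatorname{tr}G}n\le1+o(1),\qquad\frac{\operatorname{tr}G^2}n=O(\varepsilon^{-1/2}),\qquad\lambda_d(\bar W)\ge2-O(\varepsilon).$$
Since $d/n=\varepsilon^{3/2}$ and $\|G^2\|_F\le\|G\|\|G\|_F$, (F3) yields
$$\|U^\top GU\|\le1+o(1),\qquad\|GU\|^2=O(\varepsilon^{-1/2}).$$
As $\|\Theta\|$ is bounded away from one, $z-H\succ0$. Moreover
$$(z-H)^{-1}U=GU(I-\Theta U^\top GU)^{-1}$$
has squared norm $O(\varepsilon^{-1/2})$. Since $H\succeq\bar W$, we also have $\|z-\Lambda\|=O(\varepsilon)$. Now (B.2) follows from the identity $\Phi^\top U=(z-\Lambda)\Phi^\top(z-H)^{-1}U$.

By (B.2), $p_w^\top Fp_{w'}=O(d^2/n^2)$ and $\|Fp_w\|=O(d/n)$. With (B.1) and $d=o(n^{2/3})$, this gives
$$F_{ww'}=q_w^\top F^\perp q_{w'}+o(\sqrt d/n).$$
The operator $F^\perp$ has $d$ nonzero eigenvalues $f_i=1+o(1)$.

Fix an integer $j$. Consider the $j+4$ words consisting of $a,b,c,x_*$ and $j$ other candidates. Their vectors $q_w$ have Gram matrix $N=I+O(d/n)$. By invariance, given the $f_i$, the matrix $(q_w^\top F^\perp q_{w'})$ on these words has the law of
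$$B^\top\Big(\sum_{i\le d}f_i\,g_ig_i^\top\Big)B,\qquad B=\Big(\sum_{i\le n-d}g_ig_i^\top\Big)^{-1/2}N^{1/2},$$
where the $g_i$ are independent $\mathcal N(0,I_{j+4})$. Both $n^{-1/2}$ and $d/n$ are $o(d^{-1/2})$, so $B=n^{-1/2}(I+o(d^{-1/2}))$.

Hence $(n/d)F_{ww}\to1$. By the central limit theorem, the entries $(n/\sqrt d)F_{ww'}$ with $w<w'$ converge jointly to independent standard Gaussians. The scores of the $j+1$ candidates, multiplied by $\sqrt d$, therefore converge to independent $\mathcal N(0,3)$ variables. So $x_*$ wins with probability at most $1/(j+1)+o(1)$. Since $j$ is arbitrary, the query fails. ∎

### B.2 High-dimensional embeddings

With $A=VV^\top/d$, the Gram matrix is $M^2=A^2+\sigma(AW+WA)+\sigma^2W^2$. By (F1) and Gaussian concentration,
$$(A^2)_{ww'}=\frac nd\Big(\frac{\langle v_w,v_{w'}\rangle}d+o(1)\Big),\qquad(AW)_{ww'}=O\Big(\sqrt{\frac{n\log n}d}\Big),$$
$$(W^2)_{ww'}=n\mathbf 1_{w=w'}+O(\sqrt{n\log n}).$$
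Put $s=n/d+\sigma^2\sqrt{n\log n}$. By the AM–GM inequality, $\sigma\sqrt{n\log n/d}\le s(\log n/n)^{1/4}=o(s)$. So the diagonal entries of $M^2$ are $(1+o(1))(n/d+\sigma^2n)$, and the other entries are $O(s)$. With $\omega=e_b+e_c-e_a$, we get
$$(n/d+\sigma^2n)\,\mathrm{score}(x)=\frac nd\mathbf 1_{x=x_*}+\sigma^2(W^2\omega)_x+o(s). \tag{B.3}$$

Let $W'$ and $z$ be the restrictions of $W$ and $W\omega$ to the candidates. They are independent, and $(W^2\omega)_x=(W'z)_x+O(\log n)$. We have $\|z\|^2=(3+o(1))n$ and $\|z\|_\infty=O(\sqrt{\log n})$. Given $z$, the vector $W'z$ has the law of $\|z\|g+g_0z$, for a standard Gaussian vector $g$ and an independent standard Gaussian scalar $g_0$. Therefore
$$\max_{x\ne x_*}(W^2\omega)_x=(1+o(1))\sqrt{6n\log n},\qquad(W^2\omega)_{x_*}=o(\sqrt{n\log n}).$$
By (B.3), the query succeeds if $\sigma^2\sqrt{6n\log n}\le(1-\delta)n/d$. It fails if $\sigma^2\sqrt{6n\log n}\ge(1+\delta)n/d$. ∎

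## C Lower bound for co-occurrence counts

We prove Theorem 2.3 by planting $n$ analogies at once and showing that they share a total relative entropy of $O(n)$. Constants may depend on $\tau$. Take $c_\tau\le1$, so that $\lambda\le4c_\tau d^2/n=O(1)$.

**An enlarged vocabulary.** Take $n-4$ ordinary words and $n$ independent copies of the special quadruple, and generate counts for all pairs. Let $\nu$ be their law. Let $\nu_0$ be the law of independent $\mathrm{Poisson}(\lambda)$ counts.

The kernel $k$ is positive definite, and the constant function is an eigenfunction with eigenvalue one. So $k(\langle u,u'\rangle)-1=\langle\phi(u),\phi(u')\rangle$ for a Hilbert-space-valued map $\phi$ of mean zero. This map is Lipschitz, since
$$\|\phi(u)-\phi(u')\|^2=2k(1)-2k(\langle u,u'\rangle)=O(\|u-u'\|^2).$$
Let $\Psi$ have rows $\phi(u_w)$, and put $A=\Psi\Psi^\top$.

In Frobenius norm, $\Psi$ is an $O(1)$-Lipschitz function of independent uniform elements of $SO(d)$, one for each ordinary word or quadruple. By concentration on products of $SO(d)$ (Meckes, 2019, Theorem 5.17), every $\ell$-Lipschitz function $f$ of $\Psi$ satisfies
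$$\Pr[f\ge\mathbb Ef+t]\le\exp(-\Omega(dt^2/\ell^2)). \tag{C.1}$$

Let $N$ be the Gram matrix of the $u_w$. Splitting the words into five i.i.d. families shows that $\mathbb E\|N\|=O(n/d)$. Also $|k(t)-1-\tau^2t|=O(t^2+1/d)$. Only $O(n)$ pairs of words are dependent, and the other inner products have fourth moment $O(d^{-2})$. Since $d\le\sqrt n$,
$$\mathbb E\|A-\tau^2N\|_F^2=O(n^2/d^2+n)=O(n^2/d^2).$$
So $\mathbb E\|\Psi\|=O(\sqrt{n/d})$. By (C.1), the event $\mathcal G=\{\|A\|\le C_1n/d\}$ has probability at least $1-e^{-n}$ for a large constant $C_1$.

**The total relative entropy.** Let $\nu_{\mathcal G}$ be the law of the counts given $\mathcal G$, and let $A'=\Psi'\Psi'^\top$ be an independent copy of $A$. The second moment of the Poisson likelihood ratio gives
$$\mathrm{KL}(\nu_{\mathcal G}\|\nu_0)\le\log\mathbb E\Big[\exp\Big(\lambda\sum_{w<w'}A_{ww'}A'_{ww'}\Big)\,\Big|\,A,A'\in\mathcal G\Big]\le\log\Big(2\sup_{A\in\mathcal G}\mathbb E\,e^{\lambda f^2/2}\Big),$$
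where $f=\|A^{1/2}\Psi'\|_F$. The last step adds the nonnegative diagonal terms and removes the conditioning on $A'$.

For fixed $A\in\mathcal G$, the function $f$ is $O(\sqrt{n/d})$-Lipschitz. Also $\mathbb Ef^2=O(n)$, because all entries are bounded and $\mathbb EA'_{ww'}=0$ for independent words. If $c_\tau$ is small enough, (C.1) gives $\mathbb E\exp(\lambda(f-\mathbb Ef)_+^2)\le2$. Since $f^2/2\le(\mathbb Ef)^2+(f-\mathbb Ef)_+^2$, we obtain $\mathrm{KL}(\nu_{\mathcal G}\|\nu_0)=O(n)$.

For any fixed configuration of vectors, the relative entropy with respect to $\nu_0$ is $O(n^2)$. Convexity therefore gives
$$\mathrm{KL}(\nu\|\nu_0)=O(n)+O(n^2e^{-n})=O(n).$$

**One analogy.** Let $X_0$ be the counts among ordinary words. Let $B_j$ be the counts inside quadruple $j$ and between it and the ordinary words. Since $\nu_0$ is a product law, the chain rule and convexity give, as in Han (1978),
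$$\mathrm{KL}(\nu\|\nu_0)\ge\sum_{j=1}^n\mathbb E\,\mathrm{KL}\big(\nu(B_j\mid X_0)\,\|\,\nu_0(B_j)\big).$$
The $n$ terms are equal, so each is $O(1)$.

The pair $(X_0,B_1)$ is the original problem with $x_*$ fixed. Regroup it into the counts $X'$ among candidates and the counts $Z$ involving $a$, $b$ or $c$. The chain rule gives
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Z\mid x_*,X')\,\|\,\nu_0(Z)\big)=O(1).$$
This quantity bounds the conditional mutual information $I(x_*;Z\mid X')$. Since $X'$ is independent of $x_*$, we get $I(x_*;X',Z)=O(1)$. Fano's inequality then bounds the probability of finding $x_*$ by $O(1/\log n)$. ∎
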